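\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Optimal Width Exponents for the Approximation of Nonlinear Control-Affine Systems via Semiautonomous Neural Ordinary Differential Equations}
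\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how fast controlled semiautonomous neural ordinary differential equations (controlled SA-NODEs) approximate a control-affine system in $\R^d$, uniformly in time, in the initial state and over all controls with a given bound. Jha and George obtained the rate $\mathcal O(P^{-1/2}+Q^{-1/2})$, where $P$ and $Q$ are the widths of the drift and control networks, for coefficients of Sobolev regularity $k>(d+1)/2+2$. We prove that for every $d\ge2$ the drift term can be replaced by $P^{-1}$, and that this needs only a drift which is Lipschitz in the state and continuous in time. The total error is $\mathcal O(P^{-1})$ for constant or affine control operators, and $\mathcal O\bigl(P^{-1}+Q^{-\frac12-\frac{3}{2(d+1)}}\bigr)$ for control operators of regularity $(d+4)/2$. We further prove lower bounds, valid for arbitrary weights, which show that neither exponent can be increased on these classes, the second one as long as the number of inputs is unrestricted. The rate $P^{-1}$ cannot be reached by approximating the vector field. Our networks use very large weights and recover the drift from the phases of a fast rotation.
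\end{abstract}

\section{Introduction}

\subsection{Neural ordinary differential equations}

A neural ordinary differential equation (NODE) is a differential equation whose right-hand side is a neural network \cite{Chen}. In the classical model the weights are functions of time, so that the number of parameters grows as the time grid is refined. Li, Liu, Liverani and Zuazua \cite{LLLZ} proposed the semiautonomous model (SA-NODE)
\begin{equation}\label{eq:drift}
\dot y=f_\Theta(y,t),\qquad
f_\Theta(y,t)=\sum_{i=1}^P W_i\circ\bm\sigma(A_i^1y+A_i^2t+B_i),
\end{equation}
where the weights are constant, $\bm\sigma$ is the componentwise ReLU and $\circ$ is the Hadamard product. Its size is measured by the single integer $P$. They proved that \eqref{eq:drift} follows the trajectories of $\dot z=f(z,t)$ in $\R^d$ with error $\mathcal O(P^{-1/2})$ when $f\in H^k_{\rm loc}$ and $k>(d+1)/2+2$.

\subsection{Controlled semiautonomous neural ordinary differential equations}

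Jha and George \cite{JG} carried this result over to control-affine systems
\begin{equation}\label{eq:true}
\dot z=f(z,t)+G(z,t)u(t),\qquad z(0)=z_0,
\end{equation}
which they approximate by the controlled SA-NODE
\begin{equation}\label{eq:neural}
\dot y=f_\Theta(y,t)+G_\Phi(y,t)u(t),\qquad y(0)=z_0.
\end{equation}
Here $G_\Phi$ is a second shallow network, of width $Q$. Their quantitative theorem states that, if $f$ and $G$ are Lipschitz in the state and belong to $H^k_{\rm loc}$ with $k>(d+1)/2+2$, then suitable parameters give
\begin{equation}\label{eq:JG}
\sup_{t\in[0,T]}\|z(t)-y(t)\|\le C\bigl(P^{-1/2}+Q^{-1/2}\bigr)
\end{equation}
for all $z_0$ in a compact set and all controls with $\|u\|_{L^\infty}\le M$.

The proof of \eqref{eq:JG} approximates $f$ and $G$ uniformly and then applies Gr\"onwall's inequality. Any such proof inherits the limits of shallow networks. Their worst-case uniform error on a ball of smoothness $k$ in $d+1$ variables is at least of order $(P\log P)^{-k/(d+1)}$; see \cite[Section~1]{MSX}. This exponent is $1/(d+1)$ for Lipschitz fields, and at the regularity threshold of \eqref{eq:JG} it tends to $1/2$ as $d\to\infty$.

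The statement \eqref{eq:JG}, however, concerns only trajectories. We show that the two networks then behave very differently. The drift network escapes the limit just described, whereas the control network in general does not.

\subsection{Related literature}

The rate $P^{-1/2}$ of \cite{LLLZ} is also the starting point of Li and Matzakos \cite{LM}, who study long horizons. They show that closeness of flows forces closeness of vector fields when both fields obey a common $C^2$ bound. Interpolation and the steering of disjoint cells by the terminal map of an SA-NODE are treated in \cite{ALZ}.

For shallow ReLU networks in $n$ variables, Siegel \cite{Siegel} obtained the uniform rate $P^{-\frac12-\frac3{2n}}$ on the variation space, and Mao, Siegel and Xu \cite{MSX} showed that this space contains $H^{(n+3)/2}$. Inserting these results in the proof of \eqref{eq:JG} raises both exponents to $\frac12+\frac3{2(d+1)}$. We take this as the benchmark, since it is the best estimate we can derive from the literature under the hypotheses of \cite{JG}. Our drift exponent is larger for all $d\ge3$. For Lipschitz drifts it is larger for all $d\ge2$, by a factor $d+1$.

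Several ingredients of our construction come from other settings. Storing a finite table in one real parameter through an irrational winding is the idea behind superexpressive networks \cite{Yarotsky,ZSY}. Those networks use special activations, whereas here the oscillation is produced by a ReLU flow. Compression of cells by neural flows appears in \cite{RBZ}, and medians over shifted grids were used in \cite{LSYZ} to obtain uniform estimates. We also use the pattern ``compute, record, undo'' of reversible computation \cite{Bennett}, and an explicit case of the fragmentation of a map into maps with small supports \cite{Banyaga}. The lower bound for $Q$ uses the counting method of \cite{Warren,GJ}.

\medskip\noindent\textbf{Main contributions.}
\begin{enumerate}
\item For $d\ge2$ and every drift that is Lipschitz in the state and continuous in time, we prove the error bound $C(P^{-1}+E_Q(G))$, where $E_Q(G)$ is the best uniform error for $G$ at width $Q$ (Theorem~\ref{thm:main}). To our knowledge this is new even for $G=0$.
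\item We deduce the rate $\mathcal O(P^{-1})$ for constant or affine $G$. With \cite{MSX} we obtain $\mathcal O\bigl(P^{-1}+Q^{-\frac12-\frac3{2(d+1)}}\bigr)$ under weaker hypotheses than those of \eqref{eq:JG} (Corollary~\ref{cor:rates}).
\item We show that the exponent of $P$ is optimal on this class of drifts (Theorem~\ref{thm:lowerP}).
\item We show that no larger exponent of $Q$ holds for all input dimensions, however wide the drift network is (Theorem~\ref{thm:lowerQ}).
\end{enumerate}
As in \eqref{eq:JG}, the estimates count neurons and put no constraint on the weights; see Remark~\ref{rem:weights}.

\medskip\noindent\textbf{Organization of the Paper.}
Section~\ref{sec:framework} fixes the setting. Section~\ref{sec:switched} shows how a periodic field, driven by a bounded number of affine pulses, performs one Euler step of an arbitrary Lipschitz field. Section~\ref{sec:approx} proves the approximation estimates and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:control} draws a consequence for controllability, and Section~\ref{sec:conclusion} lists what remains open.

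\section{Controlled SA-NODEs: Framework}\label{sec:framework}

\subsection{Notations}

We write $|x|$ for the maximum norm and $\|x\|$ for the Euclidean norm. Diameters and Lipschitz constants in $\R^d$ refer to the maximum norm. For a control operator $G\in\R^{d\times m}$ we put $|G|=\max_{\|u\|\le1}|Gu|$. The coordinate vectors are $e_1,\dots,e_d$, their sum is $\one$, and $1_E$ is the indicator of a set $E$. We set $\sigma(r)=\max\{r,0\}$. A scalar function printed in bold acts componentwise. The symbol $C_d$ denotes constants that depend only on $d$ and may change from line to line.

\subsection{Control-affine dynamical systems}

Fix $T,M>0$ and a compact set $K\subset\R^d$. Let $\mathcal U_M$ be the set of measurable $u:[0,T]\to\R^m$ with $\|u(t)\|\le M$ almost everywhere. The following is the well-posedness hypothesis of \cite{JG}.

\begin{assumption}\label{ass}
The maps $f:\R^d\times[0,T]\to\R^d$ and $G:\R^d\times[0,T]\to\R^{d\times m}$ are continuous in $t$, and Lipschitz in the state uniformly in $t$.
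\end{assumption}

We let $L\ge1$ be a common bound for the two Lipschitz constants, for $|f(0,t)|$ and $|G(0,t)|$ on $[0,T]$, and for $|z_0|$ on $K$.

\subsection{Controlled semiautonomous neural ODEs}

In \eqref{eq:drift} the parameters are $W_i,A_i^2,B_i\in\R^d$ and $A_i^1\in\R^{d\times d}$. The control network is
\[
G_\Phi(y,t)=\sum_{j=1}^Q\widetilde W_j\circ\bm\sigma(\widetilde A_j^1y+\widetilde A_j^2t+\widetilde B_j),
\]
where $\widetilde W_j\in\R^{d\times m}$, the inner parameters have the same shapes as before, and $\circ$ multiplies the $p$th row of $\widetilde W_j$ by the $p$th activation. Both networks are globally Lipschitz, so \eqref{eq:true} and \eqref{eq:neural} have unique solutions $z_{z_0,u}$ and $y_{z_0,u}$. The quantity to be estimated is
\[
\Err(\Theta,\Phi)=\sup_{z_0\in K}\ \sup_{u\in\mathcal U_M}\ \sup_{t\in[0,T]}|z_{z_0,u}(t)-y_{z_0,u}(t)|.
\]

\section{Switched Neural ODEs with a Periodic Field}\label{sec:switched}

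To reach accuracy $1/N$ with $\mathcal O(N)$ neurons we shall use $N$ time steps. One periodic field with $\mathcal O(N)$ kinks is shared by all of them, and each step may add only a bounded number of neurons. This section constructs a single step, in coordinates where the period is $8$. The result is Proposition~\ref{prop:burst}, and the argument has four parts:
\begin{itemize}
\item a contracted coordinate serves as a register on which ReLU operations can be performed;
\item a spiral flow reads an arbitrary table indexed by the cells of the grid;
\item a median removes the errors near the walls of the cells;
\item two maps that preserve cells combine to a translation across cells.
\end{itemize}
Throughout the section $d\ge2$.

\subsection{Moves and programs}

Define $\varphi:\R\to[-1,1]$ by
\[
\varphi(r)=r\ \text{ on }[-1,1],\qquad \varphi(r)=1\ \text{ on }[1,3],\qquad \varphi(r+4)=-\varphi(r).
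\]
It is continuous, odd, $8$-periodic and piecewise linear, with kinks at the odd integers. Put
\[
\chi(r)=1+\varphi(r-2),\qquad I=[-1,1]+8\Z,\qquad \Pi(r)=\int_0^r1_I(r')\,dr'.
\]
The function $\chi$ vanishes on $I$ and is positive on the \emph{gaps} $(8k+1,8k+7)$. The function $\Pi$ collapses each gap to a point, and
\begin{equation}\label{eq:Pi}
\Pi(8k+r)=2k+r\quad(k\in\Z,\ |r|\le1),\qquad |4\Pi(r)-r|\le3\quad(r\in\R).
\end{equation}

Fix $R\ge20$ and a smooth $1$-Lipschitz cutoff $r\mapsto\bar r$ with $\bar r=r$ for $|r|\le R$ and $|\bar r|\le R+1$ everywhere. We apply it to vectors componentwise. We use vector fields of three types:
\[
\text{(a)}\ \ A\bar\xi+b,\qquad
\text{(b)}\ \ \pm\bm\varphi(\xi)+A\bar\xi+b,\qquad
\text{(c)}\ \ (\pm\varphi(\xi_p)+\beta)e_p,
\]
where $A\in\R^{d\times d}$, $b\in\R^d$ and $\beta\in\R$. They are bounded and Lipschitz. The flow of a field $X$ is denoted by $e^{sX}$.

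\begin{definition}
A \emph{move} is a map $e^{sX}$, with $s\ge0$ and $X$ of type (a), (b) or (c), such that every arc $\{e^{s'X}\xi:0\le s'\le s\}$ has diameter at most $16$. A \emph{program} of length $n$ is a composition of $n$ moves.
\end{definition}

A program is a bi-Lipschitz homeomorphism of $\R^d$, and its inverse is a program of the same length. Translations by vectors of norm at most $16$ are moves. None of the bounds on lengths below depends on $R$.

\begin{lemma}\label{lem:moves}
If $X$ is of type \textup{(c)} with $|\beta|\le1$, or of type \textup{(b)} with $\sup_\xi|A\bar\xi+b|<1$, then $e^{sX}$ is a move for every $s\ge0$. In the second case it is a $C^1$ diffeomorphism whose derivative solves the variational equation.
\end{lemma}

\begin{proof}
In the first case $\pm\varphi+\beta$ has a zero in every closed interval of length $8$. In the second case $X_q$ has one strict sign where $\varphi(\xi_q)=1$ and the opposite strict sign where $\varphi(\xi_q)=-1$. In both cases no coordinate can rise or fall by more than $8$.

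In the second case we also have $\dot\xi_q\ne0$ whenever $\xi_q$ is an odd integer. An arc $\xi(\cdot)$ therefore meets the kinks of $X$ at only finitely many times. The difference of two solutions solves a linear equation whose matrix is built from difference quotients of $\varphi$ and of the cutoff. This matrix is uniformly bounded, and it tends to $DX(\xi(t))$ for almost every $t$ when both initial points tend to $\xi(0)$. By dominated convergence $e^{sX}$ is strictly differentiable at every point, hence $C^1$, with the stated derivative. The same argument applies to $-X$.
\end{proof}

\subsection{Computation in a contracted coordinate}

Let $Z=8\Z\times\R^{d-1}$. For small $\eta$ we regard the point $\zeta+\eta re_1$ as a register holding the number $r$ at the address $\zeta\in Z$.

\begin{definition}\label{def:comp}
A continuous function $g:\R\times Z\to\R$ is \emph{computable at cost $n$} if, for all $\varepsilon,R'>0$ and all sufficiently small $\eta>0$, some program $\Psi$ of length at most $n$ satisfies
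\begin{align}
|\Psi_q(\xi)-\xi_q|&\le\varepsilon&&(\xi\in\R^d,\ q\ge2),\label{eq:comp1}\\
|\Psi_1(\zeta+\eta re_1)-\zeta_1-\eta g(r,\zeta)|&\le\eta\varepsilon&&(\zeta\in Z,\ |\zeta|\le R',\ |r|\le R').\label{eq:comp2}
\end{align}
A continuous function $w:Z\to\R$ is \emph{available at cost $n$} if $r+\kappa w(\zeta)$ is computable at cost $n$ for every $\kappa\in\R$.
\end{definition}

\begin{lemma}[Register operations]\label{lem:ops}
\leavevmode
\begin{enumerate}
\item[\textup{(i)}] If $g,g'$ are computable at costs $n,n'$, then $g(g'(r,\zeta),\zeta)$ is computable at cost $n+n'$. A locally uniform limit of functions computable at cost $n$ is computable at cost $n$.
\item[\textup{(ii)}] Constants are available at cost $1$. A linear combination of available functions is available at the sum of their costs.
\item[\textup{(iii)}] If $w$ is available at cost $n$ and $\lambda>0$, then
\[
k[\lambda,w](r,\zeta)=r+(\lambda-1)\sigma(r-w(\zeta))
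\]
is computable at cost $2n+3$, and $\sigma(w)$ is available at cost $2n+3$.
\item[\textup{(iv)}] Let $\Xi$ be a program of length $n$ which is a $C^1$ diffeomorphism. Let $Y$ be a linear combination of one field of type \textup{(a)} and one of type \textup{(c)}. Then $\zeta\mapsto e_1^\top D\Xi(\zeta)^{-1}Y(\Xi(\zeta))$ is available at cost $2n+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A program for $g'$ with accuracy $\varepsilon'$ sends $\zeta+\eta re_1$ to $\zeta'+\eta r'e_1$, where $\zeta'_1=\zeta_1$, $|\zeta'-\zeta|\le\varepsilon'$ and $|r'-g'(r,\zeta)|\le\varepsilon'$. Follow it by a program for $g$ with the same $\eta$ and a larger $R'$, and use the uniform continuity of $g$ on compact sets. The statement on limits is immediate from the definition.

(ii) Use translations and (i).

(iii) We have $1+\varphi(r-1)=\sigma(r)$ for $|r|\le2$. Translate by $-e_1$, follow $(1+\varphi(\xi_1))e_1$ for the signed time $\log\lambda$, and translate back. For small $\eta$ these three moves compute $k[\lambda,0]$ exactly. Conjugation by $r\mapsto r+w$ gives $k[\lambda,w]$. Finally, as $j\to\infty$,
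\[
k[1+\kappa/j,-jw](r,\zeta)=r+\kappa\,\sigma\bigl(w(\zeta)+r/j\bigr)\longrightarrow r+\kappa\,\sigma(w(\zeta))
\]
locally uniformly, and $-jw$ has the same cost as $w$.

(iv) Given $\kappa$, two short moves compose to a map $J_\eta=\id+\eta\kappa Y+\mathcal O(\eta^2)$, uniformly on $\R^d$. Let $\Psi=\Xi^{-1}\circ J_\eta\circ\Xi$. Since $\Xi^{-1}$ is Lipschitz, $\Psi-\id=\mathcal O(\eta)$ uniformly, which gives \eqref{eq:comp1}. Since $\Xi^{-1}$ is $C^1$,
\[
\Psi(\xi)=\xi+\eta\kappa\,D\Xi(\xi)^{-1}Y(\Xi(\xi))+o(\eta)
\]
locally uniformly. The coefficient of $\eta$ is continuous in $\xi$, and \eqref{eq:comp2} follows.
\end{proof}

\subsection{Reading an arbitrary table}

In the next lemma a trajectory creeps along a flat part of $\varphi$ and then spirals into a sink. Its arrival time depends on the cell, and therefore so does its final phase. One parameter controls all these phases at once.

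\begin{lemma}[Table lookup]\label{lem:table}
Let $\mathcal C=8\Z^d\cap[-R+4,R-4]^d$, let $v_c\in[0,1]$ for $c\in\mathcal C$, and let $\varepsilon>0$. There are $\Xi$ and $Y$ as in Lemma~\ref{lem:ops}\textup{(iv)}, with $\Xi$ of length $2$, such that the continuous function
\[
W(\xi)=e_1^\top D\Xi(\xi)^{-1}Y(\Xi(\xi)),\qquad \xi\in\R^d,
\]
satisfies $|W(c)-v_c|\le\varepsilon$ for all $c\in\mathcal C$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (independent frequencies).}
Fix a transcendental number $\alpha$ with $0<\alpha\le1/(2d(R+1))$. For $\ell_0\in[2,3]$ put
\[
\ell(\xi)=\ell_0+\alpha\xi_2+\sum_{q=3}^d\alpha^q\xi_q,\qquad
\ell_c(r)=\ell(c)-\alpha^2(c_1+r),\qquad
\gamma_c=\log\frac{\ell_c(-2)}{\ell_c(-1)}.
\]
Then $\ell(\bar\xi)\in[1,4]$ for all $\xi$, and $\ell_c(r)\in[1,4]$ for $|r|\le3$. The numbers $\ell_c(-j)-\ell_0$, for $c\in\mathcal C$ and $j\in\{1,2\}$, are values at $\alpha$ of distinct integer polynomials, so they are distinct. For each nonzero integer vector $(n_c)$ the product $\prod_c(\ell_c(-2)/\ell_c(-1))^{n_c}$ is thus a nonconstant rational function of $\ell_0$, and it equals $1$ at only finitely many points. We fix $\ell_0$ outside this countable set. The numbers $\gamma_c$ are then linearly independent over $\mathbb Q$.

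\step{Step 2 (the program).}
For small $\nu>0$ let $\omega=\alpha\nu$, and let $\mu=\omega^2+\mathcal O(\nu^4)$ be the smaller root of $\mu(1-\mu)=\omega^2$. With a time $s>0$ to be chosen, define
\begin{gather*}
X(\xi)=-\bm\varphi(\xi)+(\nu^2\ell(\bar\xi)-1)e_1-\alpha\bar\xi_1e_2,\qquad
U(\xi)=\xi-\Bigl(2+\frac\mu\alpha\bar\xi_2\Bigr)e_1,\\
\Xi=e^{sX}\circ U,\qquad Y=\nu^{-2}X_1e_1.
\end{gather*}
The map $U$ is a smooth move of type (a), and Lemma~\ref{lem:moves} applies to $X$. Hence $\Xi$ and $Y$ have the required form. The constants in $\mathcal O(\cdot)$ may depend on $\alpha$ and $R$, but not on $\nu$, $s$ or $c$.

Fix $c\in\mathcal C$ and write
\[
\xi(t)=e^{tX}U(c),\qquad r=\xi_1-c_1,\qquad p=(\dot\xi_1,\dot\xi_2)^\top.
\]
At all times $\xi_q=c_q$ for $q\ge3$, and $|\xi_2-c_2|\le1/2$ because $|\alpha\bar\xi_1|<1/2$. The cutoff is therefore inactive while $|r|\le3$.

\step{Step 3 (the flat part).}
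We have $r(0)=-2+\mathcal O(\nu^2)$, and $\dot r=\nu^2\ell(\xi)\in[\nu^2,4\nu^2]$ while $-3\le r\le-1$. So $r$ reaches $-1$ at a time $\tau_c$ comparable to $\nu^{-2}$. Until then the Jacobian of $X$ in the first two variables is
\[
J_0=\begin{pmatrix}0&\alpha\nu^2\\-\alpha&-1\end{pmatrix},
\]
and $\dot p=J_0p$. The row vector $\lambda=(1,\mu/\alpha)$ satisfies $\lambda J_0=-\mu\lambda$, so $\lambda p(\tau_c)=e^{-\mu\tau_c}\lambda p(0)$. On the other hand,
\[
\lambda p=\nu^2\ell(\xi)-\frac\mu\alpha(\xi_2-c_2+\alpha\xi_1)=\nu^2\ell_c(r)+\mathcal O(\nu^4).
\]
Comparing the times $0$ and $\tau_c$, and using $\omega/\mu=(1-\mu)/\omega$, we get
\begin{equation}\label{eq:tau}
\mu\tau_c=\gamma_c+\mathcal O(\nu^2),\qquad \omega\tau_c=\gamma_c/\omega+\mathcal O(\nu).
\end{equation}
Moreover $\dot p_2=-p_2+\mathcal O(\nu^2)$ and $e^{-\tau_c}=\mathcal O(\nu^2)$. Hence
\begin{equation}\label{eq:entry}
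p_2(\tau_c)=\mathcal O(\nu^2),\qquad p_1(\tau_c)=\nu^2\ell_c(-1)+\mathcal O(\nu^4).
\end{equation}

\step{Step 4 (the spiral).}
For $|r|\le1$ the system is again affine, with Jacobian
\[
J_1=\begin{pmatrix}-1&\alpha\nu^2\\-\alpha&-1\end{pmatrix},\qquad
e^{tJ_1}=e^{-t}\begin{pmatrix}\cos\omega t&\nu\sin\omega t\\-\nu^{-1}\sin\omega t&\cos\omega t\end{pmatrix}.
\]
We check that the trajectory stays in this region. By \eqref{eq:entry}, the bound $|\cos\omega t'-1|\le\omega t'$ and the inequality $\int_0^tt'e^{-t'}dt'\le1-e^{-t}$, the solution of the affine system satisfies
\begin{align*}
r(\tau_c+t)+1&=\int_0^te^{-t'}\bigl(p_1(\tau_c)\cos\omega t'+\nu p_2(\tau_c)\sin\omega t'\bigr)\,dt'\\
&=\nu^2(1-e^{-t})\bigl(\ell_c(-1)+\mathcal O(\nu)\bigr).
\end{align*}
For small $\nu$ this lies in $(0,2)$ for every $t>0$, as required.

Choose $s\in(2\pi/\omega)\mathbb N$ larger than every $\tau_c$, and put $t=s-\tau_c$. The derivative of $e^{sX}$ at $U(c)$ preserves the plane spanned by $e_1,e_2$ and acts on it as $e^{tJ_1}e^{\tau_cJ_0}$. On this plane $e_1^\top DU(c)^{-1}=\lambda$. Therefore
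\begin{align*}
W(c)&=\bigl(\lambda e^{-\tau_cJ_0}e^{-tJ_1}e_1\bigr)\,\nu^{-2}p_1(s)\\
&=e^{\mu\tau_c}\,e^{t}\bigl(\cos\omega t+\mathcal O(\nu)\bigr)\,e^{-t}\bigl(\ell_c(-1)\cos\omega t+\mathcal O(\nu)\bigr)\\
&=\ell_c(-2)\cos^2(\gamma_c/\omega)+\mathcal O(\nu),
\end{align*}
where the last line uses \eqref{eq:tau}.

\step{Step 5 (choice of $\nu$).}
By Kronecker's theorem and Step~1, the half-line $\{(x\gamma_c)_{c\in\mathcal C}:x\ge x_0\}$ is dense in $(\R/2\pi\Z)^{\mathcal C}$ for every $x_0$. Since $v_c/\ell_c(-2)\in[0,1]$, there are arbitrarily small $\nu$ such that $|\ell_c(-2)\cos^2(\gamma_c/\omega)-v_c|\le\varepsilon/2$ for all $c$. Any sufficiently small such $\nu$ proves the lemma.
\end{proof}

\begin{lemma}[Lipschitz functions at bounded cost]\label{lem:median}
Let $\theta>0$ and let $v:\R^d\to[0,\frac14]$ be $\theta$-Lipschitz. There is $w:Z\to[0,\frac14]$, available at cost $C_d$, such that $|w(\zeta)-v(\zeta)|\le14\theta$ whenever $|\zeta|\le R-16$.
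\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:table} with $v_c=v(c)$ and $\varepsilon=\theta$. Let $n=2d-1$, and for $0\le i<n$ put $o_i=\frac{8i}n(\one-e_1)$. Let $\Gamma$ be the flow of $-\bm\varphi$ at a time $s_0>0$. The matrix $D\Gamma$ is diagonal, and its first entry equals $e^{-s_0}$ on $Z$. Apply Lemma~\ref{lem:ops}(iv) to the program $\xi\mapsto\Xi(\Gamma(\xi-o_i))$ and the field $e^{-s_0}Y$. It shows that
\[
w_i(\zeta)=W(\Gamma(\zeta-o_i))
\]
is available at cost $10$, whatever the value of $s_0$.

Let $\zeta\in Z$ with $|\zeta|\le R-16$. Call $i$ good for $\zeta$ if $|\zeta-o_i-c|\le4-4/n$ for some $c\in8\Z^d$. In that case $|c-\zeta|\le12$ and $c\in\mathcal C$. As $s_0\to\infty$, the map $\Gamma$ tends to the constant $c$ uniformly on the cube of radius $4-4/n$ about $c$. Since $W$ is continuous and $\mathcal C$ is finite, we can fix $s_0$ so that $|w_i(\zeta)-W(c)|\le\theta$ in all good cases. Then $|w_i(\zeta)-v(\zeta)|\le14\theta$.

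If $i$ is not good, then $\dist(\zeta_q-8i/n,\,4+8\Z)<4/n$ for some $q\ge2$. For each $q$ this happens for at most one $i$. So at least $d$ of the $2d-1$ indices are good, and the median of the numbers $w_i(\zeta)$ lies within $14\theta$ of $v(\zeta)$. Let $w$ be this median, truncated to $[0,\frac14]$. It is obtained from the $w_i$ by at most $C_d$ maxima and minima. Since $\max\{a,b\}=a+\sigma(b-a)$, Lemma~\ref{lem:ops} bounds its cost by $C_d$.
\end{proof}

\subsection{Transport across the cells}

For $0\le v\le\frac14$ and $x\in[-1,1]$ define
\[
g^1_v(x)=x+\min\Bigl\{x+1,\ v,\ \frac{1-x}2\Bigr\},\qquad
g^2_v(x)=x+\sigma\Bigl(\min\Bigl\{x+v,\ v-\frac x2\Bigr\}\Bigr).
\]
These are increasing homeomorphisms of $[-1,1]$. Extend them to $\R$ by $g_v^i(x+2)=g_v^i(x)+2$. They fix the odd integers, are $2$-Lipschitz in $x$ and are $1$-Lipschitz in $v$. They also satisfy
\begin{equation}\label{eq:frag}
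g^2_v\bigl(g^1_v(x)-1\bigr)+1=x+v\qquad(x\in\R).
\end{equation}
It suffices to check this on one period. If $v-1\le x\le1-2v$, then $g^1_v(x)-1=x+v-1$ lies in $[2v-2,-v]$, where $g_v^2$ is the identity. If $x=1-a$ with $0\le a\le2v$, then $g^1_v(x)-1=-a/2$ and $g_v^2(-a/2)=v-a$. If $x=1+a$ with $0\le a\le v$, then $g_v^1(x)-1=2a$ and $g_v^2(2a)=v+a$.

\begin{lemma}\label{lem:cell}
Let $w:Z\to[0,\frac14]$ be available at cost $n$, let $i\in\{1,2\}$ and let $0<\varepsilon<1$. There is a program $\Psi$ of length at most $6n+17$ which satisfies \eqref{eq:comp1} and
\begin{equation}\label{eq:cell}
\bigl|\Pi(\Psi_1(\xi))-g^i_{w(\zeta)}(\Pi(\xi_1))\bigr|\le\varepsilon
\end{equation}
whenever $|\xi|\le R$ and $\xi=\zeta+re_1$ with $\zeta\in Z$, $-1\le r\le7$.
\end{lemma}

\begin{proof}
\textbf{Step 1 (points over $I$).}
On $[-1,1]$ we have, with composition in the variable $r$,
\[
g^1_w=k[\tfrac12,1-w]\circ k[\tfrac12,2w-1]\circ k[2,-1],\qquad
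g^2_w=k[2,2w]\circ k[\tfrac14,w]\circ k[2,-w].
\]
By Lemma~\ref{lem:ops} the right-hand sides are computable at cost $6n+15$. Take a program $\Psi^0$ from Definition~\ref{def:comp} with accuracy $\varepsilon$, with $R'=R+16$ and with $\eta<1/2$. Let $\Gamma$ be the flow of $-\varphi(\xi_1)e_1$ at time $\log(1/\eta)$, and set $\Psi=\Gamma^{-1}\circ\Psi^0\circ\Gamma$. This program satisfies \eqref{eq:comp1}.

For $|r|\le1$ we have $\Gamma(\zeta+re_1)=\zeta+\eta re_1$. For $1\le r\le2$ we have $\Gamma^{-1}(\zeta\pm\eta re_1)=\zeta\pm(1+\log r)e_1$, and $1\le1+\log r\le r$. So \eqref{eq:comp2} gives
\begin{equation}\label{eq:oncell}
|\Psi_1(\zeta+re_1)-\zeta_1-g^i_{w(\zeta)}(r)|\le\varepsilon\qquad(|r|\le1,\ |\zeta|\le R+16).
\end{equation}
By \eqref{eq:Pi} this proves \eqref{eq:cell} for $|r|\le1$.

\step{Step 2 (points over a gap).}
Let $\Sigma=\{\zeta+re_1:1\le r\le7\}$. Suppose that some $x\in\Psi(\Sigma)$ satisfies $|x_1-\zeta_1|<1-\varepsilon$, and consider the box
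\[
\{\xi':\ |\xi'_1-\zeta_1|\le1,\ \ |\xi'_q-x_q|\le\varepsilon\text{ for }q\ge2\}.
\]
By \eqref{eq:comp1} and \eqref{eq:oncell}, the function $\Psi_q-x_q$ is nonpositive on the lower $q$th face and nonnegative on the upper one, with strict signs for $q=1$. The Poincar\'e--Miranda theorem gives $\xi'$ with $\Psi(\xi')=x$ and $|\xi_1'-\zeta_1|<1$. Since $\xi'\notin\Sigma$, this contradicts the injectivity of $\Psi$. The same argument applies with $\zeta_1+8$ in place of $\zeta_1$.

The interval $\Psi_1(\Sigma)-\zeta_1$ thus avoids $(-1+\varepsilon,1-\varepsilon)$ and $(7+\varepsilon,9-\varepsilon)$. By \eqref{eq:oncell} it contains a point within $\varepsilon$ of $1$. It is therefore contained in $[1-\varepsilon,7+\varepsilon]$. On $\Sigma$ the number $\Pi(\xi_1)$ is a fixed odd integer, so \eqref{eq:cell} follows.
\end{proof}

\begin{proposition}[One Euler step with a bounded number of switches]\label{prop:burst}
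Let $d\ge2$ and $\theta>0$. Let $v:\R^d\to[-\frac18,\frac18]^d$ be $\theta$-Lipschitz, and let $D\subset\R^d$ be compact. There are $S>0$ and piecewise constant functions $A:[0,S]\to\R^{d\times d}$ and $b:[0,S]\to\R^d$, with at most $C_d$ pieces, such that every solution of
\begin{equation}\label{eq:switched}
\xi'(s)=\bm\chi(\xi(s))+A(s)\xi(s)+b(s),\qquad\xi(0)\in D,
\end{equation}
satisfies
\[
\max_{0\le s\le S}|\xi(s)-\xi(0)|\le C_d,\qquad
\bigl|\bm\Pi(\xi(S))-\bm\Pi(\xi(0))-v(\xi(0))\bigr|\le C_d\theta.
\]
The constant $C_d$ does not depend on $v$, $\theta$ or $D$.
\end{proposition}

\begin{proof}
Let $\varepsilon=\min\{\theta,\frac12\}$. The programs below have total length at most $C_d$, independently of $R$, so they displace points by at most $C_d$. We take $R$ so large that all arcs issued from $D$ stay in $[-R+24,R-24]^d$.

\step{Step 1 (constant shifts).}
Let $0<\kappa\le1$ and $\beta>0$, and follow the field $(\chi(\xi_1)+\beta)e_1$ for the time $\kappa/\beta$. The quantity $\Pi(\xi_1)$ grows at rate $\beta$ over $I$ and is constant over the gaps. It grows by at most $1$ in total, so the arc meets at most one gap and, by \eqref{eq:Pi}, has length at most $10$. The total growth differs from $\kappa$ by at most
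\[
\int_1^7\frac{\beta\,dr}{\chi(r)+\beta},
\]
which is less than $\varepsilon$ for small $\beta$. This flow is conjugate by a translation to a move of type (c). We denote the resulting program by $\mathsf T_\kappa$ and its inverse by $\mathsf T_{-\kappa}$.

\step{Step 2 (variable shifts).}
Apply Lemma~\ref{lem:median} to $v_1+\frac18$. For the resulting $w$, let $\Psi^{(1)}$ and $\Psi^{(2)}$ be the two programs of Lemma~\ref{lem:cell}, and put
\[
\Psi=\mathsf T_{7/8}\circ\Psi^{(2)}\circ\mathsf T_{-1}\circ\Psi^{(1)}.
\]
For a starting point $\xi$, the two addresses at which $w$ is evaluated lie within $C_d$ of $\xi$. Both values of $w$ are therefore within $C_d\theta$ of $v_1(\xi)+\frac18$. By \eqref{eq:frag} and the Lipschitz bounds on $g^i_v$,
\[
|\Pi(\Psi_1(\xi))-\Pi(\xi_1)-v_1(\xi)|\le C_d\theta,\qquad|\Psi_q(\xi)-\xi_q|\le2\theta\quad(q\ge2).
\]
The class of moves is invariant under permutations of the coordinates, so there is such a program for each component of $v$. Each of them is started within $C_d$ of the original point, where $v$ differs by at most $C_d\theta$. Their composition $\Psi^*$ thus has length at most $C_d$ and satisfies $|\bm\Pi\circ\Psi^*-\bm\Pi-v|\le C_d\theta$ on $D$.

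\step{Step 3 (reduction to \eqref{eq:switched}).}
The cutoff is inactive along the arcs from $D$, so we replace $\bar\xi$ by $\xi$ in every move of $\Psi^*$. If $X$ is of type (c) and acts on $\xi_p$, then
\[
e^{sX}=e^{(s/2)X^-}\circ e^{(s/2)X^+},\qquad X^\pm=X\pm\sum_{q\ne p}\varphi(\xi_q)e_q,
\]
and the other coordinates move by at most $4$ in between. Every field is now either affine or of the form $E\bm\varphi(\xi)+A\xi+b$, where $E$ is a diagonal matrix of signs. Since
\[
E\bm\varphi(\xi)=\bm\chi(\xi+2E\one)-\one,
\]
each field of the second kind is conjugate, by a translation of norm $2$, to a field of the form \eqref{eq:switched}.

It remains to treat flows of affine fields, including these translations. The flow of $A\xi+b$ during a time $s$ is the limit, as $j\to\infty$, of the flow of $\bm\chi(\xi)+j(A\xi+b)$ during the time $s/j$. By Gr\"onwall's inequality the convergence is uniform along the arcs. Taking $j$ large completes the proof.
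\end{proof}

\section{Quantitative Approximation Estimates}\label{sec:approx}

We now place one rapid copy of \eqref{eq:switched}, called a burst, at the beginning of each time step. The field $\bm\chi$ then carries a very large factor, and we cannot afford to switch it off between the bursts. Instead we let the grid travel faster than any admissible control can move the state. Between bursts the state crosses each gap in one direction and almost instantly. The collapsed coordinate $\Pi$ does not see these crossings.

\subsection{A priori bound on the reachable set}

Solutions of \eqref{eq:true} satisfy $|\dot z|\le L(1+M)(1+|z|)$. Hence, for $z_0\in K$ and $u\in\mathcal U_M$,
\begin{equation}\label{eq:apriori}
|z(t)|\le\rho-1,\qquad\rho:=(1+L)e^{L(1+M)T}.
\end{equation}
Let $\Omega=[-\rho,\rho]^d$ and $F=L(1+\rho)$. Then $|f|\le F$ and $|G|\le F$ on $\Omega\times[0,T]$.

\subsection{Approximation of the control operator}

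Define
\[
E_Q(G)=\inf_\Phi\ \max_{\Omega\times[0,T]}|G-G_\Phi|,
\]
the infimum being over control networks of width $Q$. It tends to zero by the universal approximation theorem \cite{Pinkus}. For rates we quote the following result.

\begin{lemma}[{Mao, Siegel and Xu \cite[Corollaries 1 and 2]{MSX}}]\label{lem:MSX}
Let $g$ be a scalar function on a ball of $\R^n$. Suppose that $g\in H^s$ with $s=(n+3)/2$, or that $g\in W^{s,\infty}$ for an integer $1\le s\le(n+3)/2$. Then for every $N\ge1$ some shallow ReLU network with $N$ neurons approximates $g$ uniformly on the ball within $C\|g\|N^{-s/n}$. Here $\|g\|$ is the corresponding norm, and $C$ depends only on $n$, $s$ and the ball.
\end{lemma}

We say that $G$ belongs to $H^s_{\rm loc}$ or $W^{s,\infty}_{\rm loc}$ if its restriction to each box $[-r,r]^d\times[0,T]$ extends to a function of that class on $\R^{d+1}$. Networks with $N$ neurons for the individual entries of $G$ combine into a control network of width $mN$. For the classes of Lemma~\ref{lem:MSX} with $n=d+1$ we therefore have
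\begin{equation}\label{eq:EQ}
E_Q(G)\le C_G\,Q^{-s/(d+1)}\qquad(Q\ge1).
\end{equation}

\subsection{The main estimate}

\begin{theorem}[Quantitative approximation without smoothness of the drift]\label{thm:main}
Let $d\ge2$ and let Assumption~\ref{ass} hold. There is a constant $C=C(d,T,M,L)$ such that, for all $P,Q\ge1$, some controlled SA-NODE of widths $P$ and $Q$ satisfies
\[
\sup_{t\in[0,T]}|z_{z_0,u}(t)-y_{z_0,u}(t)|\le C\Bigl(\frac1P+E_Q(G)\Bigr)
\qquad\text{for all }z_0\in K,\ u\in\mathcal U_M.
\]
\end{theorem}

\begin{proof}
In this proof the constants $C$ and $c_0$ depend only on $(d,T,M,L)$. Choose a control network $\widetilde G$ of width $Q$ with
\[
\varepsilon_G:=\max_{\Omega\times[0,T]}|G-\widetilde G|\le E_Q(G)+1/P.
\]
We show that, for some $c_0\in(0,1]$ and every integer $N\ge1$ with $N^{-1}+\varepsilon_G\le c_0$, a drift network of width at most $CN$ achieves the error $C(N^{-1}+\varepsilon_G)$. The theorem follows by taking $N=\lfloor P/C\rfloor$ and padding with zero weights. If this $N$ is not admissible, then $P^{-1}+E_Q(G)$ is bounded below, and the zero networks suffice because their error is at most $2\rho$.

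\step{Step 1 (an auxiliary system).}
Put
\[
h=T/N,\qquad t_j=jh,\qquad\delta=2Fh,\qquad V=1+M(F+1).
\]
For a state $y$ at time $t$, define the grid coordinate $\xi$ and the corrected state $\hat y$ by
\[
\xi=\frac{y+Vt\one}\delta,\qquad\hat y=4\delta\,\bm\Pi(\xi)-Vt\one.
\]
By \eqref{eq:Pi},
\begin{equation}\label{eq:yhat}
|\hat y-y|\le3\delta.
\end{equation}
Let $\operatorname{pr}$ be the componentwise projection onto $\Omega$. For $0\le j<N$ the function
\[
v^j(\xi)=\frac1{4\delta}\int_{t_j}^{t_{j+1}}f\bigl(\operatorname{pr}(\delta\xi-Vt_j\one),t\bigr)\,dt
\]
takes values in $[-\frac18,\frac18]^d$ and is $(Lh/4)$-Lipschitz. Let $S_j,A_j,b_j$ be given by Proposition~\ref{prop:burst} for $v^j$ and $D=(\Omega+Vt_j\one)/\delta$.

Let $\Lambda$ be so large that $t_j':=t_j+S_j/\Lambda<t_{j+1}$ for all $j$. Set
\[
a(\xi,t)=
\begin{cases}
A_j(\Lambda(t-t_j))\,\xi+b_j(\Lambda(t-t_j)),&t_j\le t<t_j',\\
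0,&t_j'\le t<t_{j+1},
\end{cases}
\]
and consider the system
\begin{equation}\label{eq:aux}
\dot y=\delta\Lambda\bigl(\bm\chi(\xi)+a(\xi,t)\bigr)-\tfrac34V\one+\tfrac14\widetilde G(y,t)u,\qquad y(0)=z_0\in K.
\end{equation}
In the grid coordinate it reads
\[
\dot\xi=\Lambda\bigl(\bm\chi(\xi)+a(\xi,t)\bigr)+\beta(t),\qquad
\beta(t)=\frac{V\one+\widetilde G(y(t),t)u(t)}{4\delta}.
\]
Let $t^*$ be the first time at which $y$ reaches $\partial\Omega$, or $t^*=T$ if there is none. Steps 2--4 concern times up to $t^*$. For almost all such times,
\begin{equation}\label{eq:beta}
\frac1{4\delta}\le\beta_p(t)\le\frac V{2\delta}\qquad(1\le p\le d).
\end{equation}
We write $o(1)$ for quantities that tend to zero as $\Lambda\to\infty$, with all previous choices fixed, uniformly in $z_0$, $u$ and $t$.

\step{Step 2 (during a burst).}
In the time $s=\Lambda(t-t_j)$, the function $\xi$ solves \eqref{eq:switched} with the additional forcing $\beta/\Lambda$. By \eqref{eq:beta} and Gr\"onwall's inequality, it is within $o(1)$ of the unforced solution with the same initial value. Proposition~\ref{prop:burst} then gives $|\hat y(t)-\hat y(t_j)|\le Ch+o(1)$ on $[t_j,t_j']$, and
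\begin{equation}\label{eq:kick}
\Bigl|\hat y(t_j')-\hat y(t_j)-\int_{t_j}^{t_{j+1}}f(y(t_j),t)\,dt\Bigr|\le Ch^2+o(1).
\end{equation}

\step{Step 3 (between bursts).}
On $[t_j',t_{j+1}]$ we have $\dot\xi_p=\Lambda\chi(\xi_p)+\beta_p\ge1/(4\delta)$. So $\xi_p$ is strictly increasing, and it spends in each gap a time at most
\[
\int_1^7\frac{dr}{\Lambda\chi(r)+1/(4\delta)}=o(1).
\]
The number of gaps it meets is bounded independently of $\Lambda$, because $y\in\Omega$. Hence the total time with $\xi_p\notin I$ is $o(1)$. Since $\chi=0$ on $I$, we have almost everywhere
\[
\frac{d\hat y_p}{dt}=4\delta\beta_p\,1_I(\xi_p)-V=(\widetilde G(y,t)u)_p-4\delta\beta_p\,1_{\R\setminus I}(\xi_p).
\]
Integrating and using \eqref{eq:beta}, we obtain
\begin{equation}\label{eq:coast}
\hat y(t)-\hat y(t_j')=\int_{t_j}^t\widetilde G(y(s),s)u(s)\,ds+o(1)\qquad(t_j'\le t\le t_{j+1}).
\end{equation}
The lower limit may be taken to be $t_j$ because $t_j'-t_j=o(1)$.

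\step{Step 4 (error propagation).}
Fix $\Lambda$ so large that the $o(1)$ terms in Steps 2 and 3 are at most $h^2$. These steps and \eqref{eq:yhat} show that $|y(t)-y(t_j)|\le Ch$ on $[t_j,t_{j+1}]$. In \eqref{eq:kick} we may thus replace $f(y(t_j),t)$ by $f(y(t),t)$ at the price $Ch^2$.

Add \eqref{eq:kick} and \eqref{eq:coast} over the steps completed before time $t$. There are at most $N$ of them, and the last incomplete step contributes at most $Ch$. Using \eqref{eq:yhat} at the times $0$ and $t$, we get
\[
\Bigl|y(t)-z_0-\int_0^t\bigl(f(y(s),s)+G(y(s),s)u(s)\bigr)\,ds\Bigr|\le C(h+\varepsilon_G)\qquad(t\le t^*).
\]
Only the true coefficients occur in this integral. Gr\"onwall's inequality with the Lipschitz constant $L(1+M)$ gives
\begin{equation}\label{eq:auxerr}
|y(t)-z_{z_0,u}(t)|\le C(h+\varepsilon_G)\qquad(t\le t^*).
\end{equation}
Choose $c_0$ so that the right-hand side is at most $\frac12$. Then \eqref{eq:apriori} gives $|y|\le\rho-\frac12$ on $[0,t^*]$, and so $t^*=T$.

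\step{Step 5 (realization as a controlled SA-NODE).}
Take $G_\Phi=\frac14\widetilde G$, which has width $Q$. On $\Omega\times[0,T]$, the function $\chi((y_p+Vt)/\delta)$ is a continuous piecewise linear function of $y_p+Vt$ with at most $1+(2\rho+VT)/(2\delta)\le CN$ kinks. Hence $\delta\Lambda\bm\chi(\xi)-\frac34V\one$ coincides there with a network \eqref{eq:drift} of width at most $CN$.

The remaining term $\delta\Lambda a(\xi,t)$ is a sum of at most $C_dN$ terms $1_{\{t\ge\tau\}}\,l(y,t)$, one for each switching time $\tau$, where $l:\R^{d+1}\to\R^d$ is affine. Replace each of them by the network of width $2$
\[
\bm\sigma\bigl(l(y,t)+\kappa(t-\tau)\one\bigr)-\bm\sigma\bigl(\kappa(t-\tau)\one\bigr).
\]
This expression is bounded by $|l|$, and it equals $1_{\{t\ge\tau\}}\,l$ when $\kappa|t-\tau|\ge|l|$. We obtain a network $f_\Theta$ of width at most $CN$ which converges to the drift of \eqref{eq:aux} in $L^1(0,T;C(\Omega))$ as $\kappa\to\infty$.

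The right-hand side of \eqref{eq:aux} is Lipschitz in $y$ uniformly in $t$ and $u$, and its solutions stay at distance at least $\frac12$ from $\partial\Omega$. By Gr\"onwall's inequality, the solutions of \eqref{eq:neural} converge to those of \eqref{eq:aux} as $\kappa\to\infty$, uniformly in $t$, $z_0\in K$ and $u\in\mathcal U_M$. Choose $\kappa$ so that they differ by at most $h$. The estimate \eqref{eq:auxerr} completes the proof.
\end{proof}

\begin{corollary}[Explicit rates]\label{cor:rates}
Let $d\ge2$ and let Assumption~\ref{ass} hold. For all $P,Q\ge1$ there are parameters with the following errors, where $C$ does not depend on $P$ or $Q$.
\begin{enumerate}
\item[\textup{(i)}] If $G$ is constant, or if $G$ is affine in $(z,t)$ and $Q\ge2m$, then $\Err(\Theta,\Phi)\le CP^{-1}$.
\item[\textup{(ii)}] If $G\in H^{(d+4)/2}_{\rm loc}$, then
\[
\Err(\Theta,\Phi)\le C\Bigl(P^{-1}+Q^{-\frac12-\frac3{2(d+1)}}\Bigr).
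\]
\item[\textup{(iii)}] If $G\in W^{s,\infty}_{\rm loc}$ for an integer $1\le s\le(d+4)/2$, then $\Err(\Theta,\Phi)\le C(P^{-1}+Q^{-s/(d+1)})$.
\end{enumerate}
Under the hypotheses of \eqref{eq:JG}, the estimate in \textup{(ii)} holds for every $d\ge1$.
\end{corollary}

\begin{proof}
In case (i), $E_Q(G)=0$ because $1=\sigma(1)$ and $l=\sigma(l)-\sigma(-l)$. Cases (ii) and (iii) follow from \eqref{eq:EQ}. The hypotheses of \eqref{eq:JG} imply those of (ii), so only $d=1$ remains. There Lemma~\ref{lem:MSX} approximates $f$ and $G$ on $\Omega\times[0,T]$ at the rates $P^{-5/4}$ and $Q^{-5/4}$, and the Gr\"onwall argument of Step~4 applies directly.
\end{proof}

\begin{remark}
The pendulum and the Duffing oscillator considered in \cite{JG} have constant $G$. They fall under case (i), after the Duffing drift is cut off outside its bounded reachable set. The same holds for Lipschitz networks of such oscillators in any dimension. For these systems a total width $\mathcal O(\varepsilon^{-1})$ gives accuracy $\varepsilon$, where \eqref{eq:JG} requires $\mathcal O(\varepsilon^{-2})$.
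\end{remark}

\begin{remark}\label{rem:weights}
The networks in \cite{JG} come with Lipschitz bounds that do not depend on the width. Ours do not, and we give no bound on the size or the precision of the weights. Neither network is close to the coefficient it replaces: $f_\Theta$ is very large, and $G_\Phi$ is close to $G/4$. Thus the passage from flows to fields in \cite{LM} fails without a priori bounds on the learned field. Theorem~\ref{thm:main} describes what the architecture can represent, and it makes no claim about training.
\end{remark}

\section{Optimality of the Exponents}\label{sec:lower}

In this section $T=M=1$, $K=[-2,2]^d$ and $d\ge1$. The weights of both networks are arbitrary.

\subsection{The drift network}

\begin{theorem}[Lower bound in $P$]\label{thm:lowerP}
Consider drifts $f(z,t)=\psi(t)e_1$ with $|\psi|\le1$, and any $G$ satisfying Assumption~\ref{ass}. There is $c=c(d)>0$ with the following properties.
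\begin{enumerate}
\item[\textup{(i)}] For each $P$ there is a smooth $\psi$ such that $\Err(\Theta,\Phi)\ge c/P$ for all $Q$ and all parameters.
\item[\textup{(ii)}] There is one continuous $\psi$ such that $\Err(\Theta,\Phi)\ge c/(P\log^2P)$ for all $P\ge2$, all $Q$ and all parameters.
\end{enumerate}
\end{theorem}

\begin{proof}
We use only the control $u=0$, for which $z(t)=z_0+J(t)e_1$ with $J(t)=\int_0^t\psi$. Write $\varepsilon=\Err(\Theta,\Phi)$.

\step{Step 1 (a box on which the network is affine).}
The kinks of $f_\Theta$ lie on at most $dP$ hyperplanes of $\R^{d+1}$. The points of $[\frac14,\frac34]^{d+1}$ within maximum-norm distance $5\tau$ of a given hyperplane have volume at most $C_d\tau$. So there is $c_1=c_1(d)\le\frac1{20}$ such that, for $\tau\le c_1/P$, the network is affine on a cube of radius $5\tau$ about some $(x_0,t_0)\in[\frac14,\frac34]^{d+1}$. Write $f_\Theta=Ay+at+b$ on this cube, and put $E=e^{\tau A}$.

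\step{Step 2 (alternating second differences).}
Let $\Delta_j=J((j+2)\tau)-2J((j+1)\tau)+J(j\tau)$. Suppose that these numbers alternate in sign and have modulus at least $\Delta>0$. We claim that $\varepsilon\ge\Delta/12$. Since $\Delta\le2\tau$, we may assume $\varepsilon\le\tau/6$.

Choose $j$ with $|j\tau-t_0|\le\tau$. For $|x-x_0|\le\tau$, let $y^x$ be the neural trajectory starting from $x-J(j\tau)e_1\in K$. It stays in the cube during $[j\tau,(j+3)\tau]$. If $|v|=\tau$, then $y^{x_0+v}-y^{x_0}$ is within $2\varepsilon$ of $v$ at both times $j\tau$ and $(j+1)\tau$, and $E$ maps the first value to the second. In the operator norm induced by $|\cdot|$, this gives
\[
\tau\|E-\id\|\le4\varepsilon+2\varepsilon\|E-\id\|,\qquad\text{so}\qquad\|E-\id\|\le1.
\]
Let $D_j$ and $D_{j+1}$ be the corresponding second differences of $y^{x_0}$. Second differences remove the forcing $at+b$, so $D_{j+1}=ED_j$ and $|D_{j+1}-D_j|\le|D_j|$. Since $|D_i-\Delta_ie_1|\le4\varepsilon$, we get
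\[
|\Delta_j|+|\Delta_{j+1}|-8\varepsilon\le|\Delta_j|+4\varepsilon,
\]
which proves the claim.

\step{Step 3 (the drifts).}
For (i) take $\tau=c_1/P$ and $\psi(t)=\sin(\pi t/\tau)$. Then $\Delta_j=(-1)^{j+1}4\tau/\pi$.

For (ii) take $\psi(t)=\frac12\sum_{i\ge1}i^{-2}\sin(16^i\pi t)$ and $\tau=16^{-k}$. The terms with $i>k$ contribute nothing to $\Delta_j$. The term $i=k$ contributes $(-1)^{j+1}2\tau/(\pi k^2)$. The terms with $i<k$ contribute at most
\[
\frac{\pi\tau^2}2\sum_{i<k}\frac{16^i}{i^2}=\Bigl(\frac\pi{30}+o(1)\Bigr)\frac\tau{k^2}\qquad(k\to\infty).
\]
So Step~2 applies with $\Delta=\tau/(2k^2)$ for all $k\ge k_0$, where $k_0$ is an absolute constant. Take the least $k\ge k_0$ with $16^{-k}\le c_1/P$.
\end{proof}

The constant in Theorem~\ref{thm:main} depends on $f$ only through $L$. For $d\ge2$ and constant $G$, the worst-case error over all drifts with a given $L\ge2$ is therefore exactly of order $1/P$.

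\subsection{The control network}

One might hope that a wide drift network could also remove the term $E_Q(G)$. The obstruction is that a control in the kernel of $G_\Phi$ has no effect on the neural system, whatever its drift.

We use two facts from real algebraic geometry. First, $k$ polynomials of degree at most $r\ge1$ in $p$ variables take at most $(8ekr)^p$ sign vectors in $\{-,0,+\}^k$; see \cite{Warren,GJ}. Second, by the Tarski--Seidenberg theorem \cite{BCR}, a fixed first-order condition on real variables is determined by the signs of a fixed finite list of polynomials.

\begin{theorem}[Lower bound in $Q$]\label{thm:lowerQ}
Let $s\ge1$ and $\gamma>s/(d+1)$. There is $m_0=m_0(d,s,\gamma)$ such that the following holds for each $m\ge m_0$ and all sufficiently large $Q$. There is a smooth, compactly supported, $1$-Lipschitz $G$ with $\|G\|_{H^s(\R^{d+1})}\le1$ such that, for $f=0$,
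\[
\Err(\Theta,\Phi)\ge Q^{-\gamma}\qquad\text{for all }P\text{ and all parameters}.
\]
If $s$ is an integer, one can also require $\|G\|_{W^{s,\infty}}\le1$.
\end{theorem}

\begin{proof}
Choose $\beta>1/(d+1)$ and $\kappa>0$ with $s\beta+\kappa<\gamma$. Let $D=d(d+2)$ and $m>D+(d+1)/\kappa$. In this proof the constants do not depend on $P$, $Q$ or the parameters, and distances in $\R^m$ are Euclidean.

\step{Step 1 (a family of control operators).}
Put
\[
n=\lceil Q^\beta\rceil,\qquad J=\lceil Q^\kappa\rceil,\qquad\Delta=c_0n^{-s}/J,\qquad\mathcal V=\Delta\{0,\dots,J-1\}^m.
\]
Fix $\psi\in C_c^\infty((0,1)^{d+1})$ equal to $1$ on $[\frac14,\frac34]^{d+1}$. Given vectors $v_\alpha\in\mathcal V$ indexed by $\alpha\in\{0,\dots,n-1\}^{d+1}$, define
\[
g(x,t)=\sum_\alpha v_\alpha\,\psi\bigl(n(x,t)-\alpha\bigr),\qquad G=e_1g^\top.
\]
The derivatives of $g$ of order $j$ are bounded by $C_jc_0n^{j-s}$. For a small fixed $c_0$ this gives the required norm bounds, by interpolation when $s$ is not an integer. It also gives $\|g(x,t)-g(x',t)\|\le|x-x'|$.

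\step{Step 2 (the rows of a control network).}
The pattern of $G_\Phi$ at a point $(y,t)\in\R^{d+1}$ is the set of those of its $dQ$ neurons whose argument is positive. At most $CQ^{d+1}$ patterns occur. For a fixed pattern each row of $G_\Phi$ is an affine function of $(y,t)$. All rows then lie in the span of $D$ vectors of $\R^m$, whose entries are quadratic polynomials in $\Phi$. Let $\Sigma_\Phi$ be the union of these spans over the patterns that occur, and put
\[
\mathcal S_\Phi=\{v\in\mathcal V:\dist(v,\Sigma_\Phi)<\Delta\}.
\]
At most $CJ^D$ points of $\mathcal V$ lie within $\Delta$ of a given subspace of dimension at most $D$. By the choice of $m$, for large $Q$,
\begin{equation}\label{eq:small}
\#\mathcal S_\Phi\le CQ^{d+1}J^D\le\tfrac1{16}\#\mathcal V.
\end{equation}

We next count the possible sets $\mathcal S_\Phi$. The network has at most $CQ$ parameters. By Helly's theorem, a pattern occurs if and only if every $d+2$ of the half-spaces that define it have a common point. By the Tarski--Seidenberg theorem, the collection of patterns that occur is therefore determined by the signs of at most $CQ^{d+2}$ polynomials of bounded degree in $\Phi$. So there are at most $e^{CQ\log Q}$ such collections.

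For a fixed collection, $\mathcal S_\Phi$ is determined by at most $CQ^{d+1}J^m$ statements, each saying that a point lies within $\Delta$ of the span of $D$ vectors. Each statement is determined by the signs of boundedly many polynomials of bounded degree in $\Phi$. Altogether there are at most $e^{CQ\log Q}$ sets $\mathcal S_\Phi$.

\step{Step 3 (choice of $G$).}
Choose the $v_\alpha$ independently and uniformly in $\mathcal V$. By \eqref{eq:small}, the probability that at least half of them lie in a given $\mathcal S_\Phi$ is at most
\[
2^{n^{d+1}}16^{-n^{d+1}/2}=2^{-n^{d+1}}.
\]
Since $\beta(d+1)>1$, we have $e^{CQ\log Q}2^{-n^{d+1}}<1$ for large $Q$. So there is a choice of the $v_\alpha$ such that, for every $\Phi$, more than half of them lie outside $\mathcal S_\Phi$. For this choice,
\begin{equation}\label{eq:far}
n^{-(d+1)}\sum_\alpha\dist(v_\alpha,\Sigma_\Phi)\ge\Delta/2\qquad\text{for every }\Phi.
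\end{equation}

\step{Step 4 (a control that the network ignores).}
Fix any parameters and let $\varepsilon=\Err(\Theta,\Phi)$. For $x\in[0,1]^d$, let $y$ be the neural trajectory from $x$ with zero control. Since $f=0$, we have $|y(t)-x|\le\varepsilon$. Let $q(t)$ be the orthogonal projection of $g(x,t)$ onto $\ker G_\Phi(y(t),t)$. This function is measurable. Its norm is the distance from $g(x,t)$ to the row space of $G_\Phi(y(t),t)$, so $\|q(t)\|\ge\dist(g(x,t),\Sigma_\Phi)$.

Put $u=q/\|q\|$ where $q\ne0$, and $u=0$ elsewhere. Then $u\in\mathcal U_1$, and $y$ is also the neural trajectory for the control $u$. The true trajectory $z$ for $u$ therefore satisfies $|z(t)-x|\le2\varepsilon$. Hence
\[
2\varepsilon\ge z_1(1)-x_1=\int_0^1\langle g(z(t),t),u(t)\rangle\,dt\ge\int_0^1\dist(g(x,t),\Sigma_\Phi)\,dt-2\varepsilon.
\]
If $x$ is the centre of one of the $n^d$ spatial cubes, then $g(x,\cdot)$ equals each of the $n$ corresponding vectors $v_\alpha$ during a time $1/(2n)$. Averaging over the centres and using \eqref{eq:far}, we obtain $4\varepsilon\ge\Delta/4$. Since $s\beta+\kappa<\gamma$, this gives $\varepsilon\ge Q^{-\gamma}$ for large $Q$.
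\end{proof}

\begin{remark}
For $s=(d+4)/2$ we have $s/(d+1)=\frac12+\frac3{2(d+1)}$. Thus the exponents of $Q$ in Corollary~\ref{cor:rates}(ii) and (iii) are the largest that hold on norm balls for all $m$. Theorem~\ref{thm:lowerQ} does not determine the best exponent for a fixed small $m$.
\end{remark}

\section{Controllability of Controlled SA-NODEs}\label{sec:control}

Recall that \eqref{eq:true} is approximately controllable on $[0,T]$ if every state can be steered at time $T$ arbitrarily close to every other state by a bounded control. Theorem~\ref{thm:main} gives a quantitative form of the preservation result in \cite{JG}.

\begin{corollary}[Preservation of approximate controllability]
Let $d\ge2$ and let Assumption~\ref{ass} hold. Suppose that \eqref{eq:true} is approximately controllable on $[0,T]$, and let $\varepsilon>0$. There is $M>0$ such that, for all $P,Q\ge1$, one controlled SA-NODE of these widths has the following property. For all $z_0,z_1\in K$ some $u\in\mathcal U_M$ satisfies
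\[
|y_{z_0,u}(T)-z_1|<\varepsilon+C(d,T,M,L)\bigl(P^{-1}+E_Q(G)\bigr).
\]
\end{corollary}

\begin{proof}
For a fixed bounded control $u$, the set of pairs $(z_0,z_1)$ with $|z_{z_0,u}(T)-z_1|<\varepsilon$ is open. These sets cover $K\times K$, so finitely many of them do. Let $M$ bound the corresponding controls, and apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In dimension $d\ge2$, a controlled SA-NODE reproduces the effect of any Lipschitz drift with error $\mathcal O(P^{-1})$, uniformly over times, initial states and admissible controls, and this order is optimal on that class. The control operator behaves differently: with many inputs, its smoothness limits the rate in $Q$ whatever the drift network does.

Three questions remain open. The first is the optimal exponent of $P$ on the smaller Sobolev class of \cite{JG}, since Theorem~\ref{thm:lowerP} uses drifts that oscillate quickly in time. The second is whether Lipschitz control operators admit a rate independent of the dimension when there are few inputs, in particular when $m=1$. The third is the trade-off between the width and the size of the weights.

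\begin{thebibliography}{99}

\bibitem{ALZ} A.~\'Alvarez-L\'opez, L.~Liverani and E.~Zuazua, Constructive interpolation and generalization rates for neural ODEs: a control perspective, arXiv:2606.00469, 2026.

\bibitem{Banyaga} A.~Banyaga, \emph{The Structure of Classical Diffeomorphism Groups}, Kluwer, 1997.

\bibitem{Bennett} C.~H. Bennett, Logical reversibility of computation, \emph{IBM J. Res. Develop.} 17 (1973), 525--532.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{Chen} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt and D.~Duvenaud, Neural ordinary differential equations, \emph{Advances in Neural Information Processing Systems} 31, 2018.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Machine Learning} 18 (1995), 131--148.

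\bibitem{JG} D.~P. Jha and R.~K. George, Approximation and controllability of nonlinear control-affine systems via semiautonomous neural ordinary differential equations, arXiv:2606.29338, 2026.

\bibitem{LLLZ} Z.~Li, K.~Liu, L.~Liverani and E.~Zuazua, Universal approximation of dynamical systems by semi-autonomous neural ODEs and applications, arXiv:2407.17092.

\bibitem{LM} Z.~Li and N.~M. Matzakos, Long-time trajectory approximation via SA-NODEs: model predictive and Floquet strategies, arXiv:2608.10738, 2026.

\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang, Deep network approximation for smooth functions, \emph{SIAM J. Math. Anal.} 53 (2021), 5465--5506.

\bibitem{MSX} T.~Mao, J.~W. Siegel and J.~Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.

\bibitem{Pinkus} A.~Pinkus, Approximation theory of the MLP model in neural networks, \emph{Acta Numerica} 8 (1999), 143--195.

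\bibitem{RBZ} D.~Ruiz-Balet and E.~Zuazua, Neural ODE control for classification, approximation, and transport, \emph{SIAM Review} 65 (2023), 735--773.

\bibitem{Siegel} J.~W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, \emph{Constr. Approx.} 62 (2025).

\bibitem{Warren} H.~E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968), 167--178.

\bibitem{Yarotsky} D.~Yarotsky, Elementary superexpressive activations, \emph{Proceedings of the 38th International Conference on Machine Learning}, 2021; arXiv:2102.10911.

\bibitem{ZSY} S.~Zhang, Z.~Shen and H.~Yang, Deep network approximation: achieving arbitrary accuracy with fixed number of neurons, \emph{J. Mach. Learn. Res.} 23 (2022); arXiv:2107.02397.

\end{thebibliography}

\end{document}
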